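# Prefix Complexity Can Predict the Next Symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Read literally, Occam's razor predicts the symbol that gives the continued data the shortest halting program. In 2003 Hutter posed the problem of proving that this rule fails on every universal Turing machine. We construct a universal prefix machine on which it succeeds. In every computable stochastic environment $\mu$, the expected sum of its squared regrets is $O(K(\mu)^2\log^2K(\mu))$, and the sum is finite on every Martin-Löf random sequence. On a computable sequence with a $k$-bit program it errs $O(k^{1+\varepsilon})$ times, for any $\varepsilon>0$ fixed in advance; no predictor achieves an exponent below $1$. We also determine the finite rational loss matrices for which such a machine exists.

## 1 Introduction

A learner who prefers simple explanations can use them in two ways: by averaging over all programs that fit the data, or by trusting the shortest one. The first way is Solomonoff induction [18]. For data from a computable distribution $\mu$, its decisions approach those of a predictor that knows $\mu$, and the expected sum of its squared regrets is $O(K(\mu))$ [8, Thm. 1]. The second way is the one-part minimum description length (MDL) principle. Having seen the string $x$, it predicts
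$$\arg\min_a K_U(xa),$$
where $K_U$ is prefix complexity on a universal machine $U$.

Can this second rule learn anything? There is good reason for doubt. Appending a symbol changes $K_U$ by at most a constant, so the normalized values of $2^{-K_U(xa)}$ stay away from $0$ and $1$ even on a constant sequence. Hutter accordingly judged prefix complexity unsuitable for prediction [7, 8]. But correct decisions do not require correct probabilities, and he left the following statement as an open problem [7, Sec. 8]:

> For every universal machine $U$ there is a computable sequence on which the wrong next symbol has smaller complexity than the right one infinitely often.

Its purpose was to show that the rule is self-optimizing on no universal machine, as a first step towards the same question for monotone complexity. To our knowledge it has not been settled.

Earlier positive results concern other predictors. Monotone complexity predicts computable sequences, but fails under noise for particular machines or losses [8]. Two-part MDL selects a probabilistic model rather than a program for the data. It converges almost surely [17], and a variant converges on all Martin-Löf random sequences [15]; the bounds proved in these papers are exponential in $K(\mu)$. Solomonoff's own predictive probabilities can fail to converge on such sequences [10, 11].

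We refute the statement above, and the conclusion it was meant to support. There is a universal machine on which the shortest continuation is always unique and has three properties.

- In every computable environment, its expected sum of squared regrets is nearly quadratic in $K(\mu)$ (Theorem 10).
- Its squared regrets are summable on every Martin-Löf random sequence (Theorem 12).
- On computable sequences, its number of errors is nearly linear in the length of their shortest program (Theorem 15).

The first two properties extend to every finite rational loss matrix, except those ruled out by the fact that complexities are integers (Corollary 11). Symbols are collected at the end of the paper.

## 2 Preliminaries

We fix a finite alphabet $\mathcal X$ with at least two symbols. Finite strings are denoted by $x$ and $z$, and infinite sequences by $\omega$, with prefixes $\omega_{1:t}$ and $\omega_{<t}:=\omega_{1:t-1}$. We write $\log$ for the binary logarithm. For probability vectors, $\|p-p'\|$ is the $\ell_1$ distance and $\mathrm{KL}(p\,\|\,p')$ is the relative entropy in nats. Pinsker's inequality states that $\|p-p'\|^2\le2\,\mathrm{KL}(p\,\|\,p')$.

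A *prefix machine* $T$ is a partial computable function from binary strings to $\mathcal X^*$ with prefix-free domain. We put $K_T(x):=\min\{|q|:T(q)=x\}$. A prefix machine $U$ is *universal* iff for every prefix machine $T$ there is a string $u$ such that $U(uq)=T(q)$ for all $q$. We fix a universal *reference machine* $V$ and write $K:=K_V$. Recall that $\sum_x2^{-K(x)}\le1$ and $|K(xa)-K(x)|=O(1)$ for $a\in\mathcal X$.

An *environment* is a computable probability measure $\mu$ on $\mathcal X^\infty$. Its complexity $K(\mu)$ is the least complexity of a program that computes $\mu(x)$ to any requested precision.

In Section 4.4 we use a fixed universal monotone machine. Let $Km(\omega)$ be the length of its shortest program for $\omega$, and let $M$ be its Solomonoff prior. The function $M$ is lower semicomputable, bounded by $1$, and satisfies [13]
$$M(x)\ge\sum_aM(xa),\qquad M(\omega_{1:t})\ge2^{-Km(\omega)},\qquad 2^{-K(x)}=O(M(xa)).\tag{1}$$

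Constants in $O(\cdot)$ may depend on the alphabet, the loss, the machines and $\varepsilon$. They never depend on $\mu$, $\omega$ or $x$.

**Lemma 1 (Kraft–Chaitin and Coding Theorems [2, 13]).**

1. *If $E$ is a computably enumerable set of pairs $(n,x)$ with $\sum_{(n,x)\in E}2^{-n}\le1$, then some prefix machine $T$ has $K_T(x)=\min\{n:(n,x)\in E\}$ for all $x$.*
2. *If $F:\mathcal X^*\to[0,\infty)$ is lower semicomputable and $\sum_xF(x)<\infty$, then there is a constant $c_F$ with $F(x)\le c_F2^{-K(x)}$ for all $x$.*

**Lemma 2 (Ample Excess [4, 14]).** *If $\omega$ is Martin-Löf random for an environment $\mu$, then $\mu(\omega_{<t})>0$ for all $t$, and*
$$\sum_{t=1}^\infty\frac{2^{-K(\omega_{<t})}}{\mu(\omega_{<t})}<\infty.$$

## 3 Occam and the Next Symbol

**Setup.** Let $\mathcal Y$ be a finite ordered set of actions, and let $\ell:\mathcal X\times\mathcal Y\to[0,1]$ be a loss with rational values. The main example is the *error loss*, where $\mathcal Y=\mathcal X$ and $\ell(a,y)=\mathbf 1[a\ne y]$. The *regret* of an action $y$ under a distribution $p$ is
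$$R(p,y):=\max_{y'\in\mathcal Y}\sum_ap(a)\big(\ell(a,y)-\ell(a,y')\big).$$
We call $y$ *optimal* for $p$ iff $R(p,y)=0$. Since losses lie in $[0,1]$,
$$|R(p,y)-R(p',y)|\le\|p-p'\|.\tag{2}$$

For $v\in\mathbb N^{\mathcal X}$, let $\Lambda(v)$ be the first action that minimizes $\sum_a2^{-v(a)}\ell(a,y)$. Adding the same integer to all entries of $v$ does not change $\Lambda(v)$. Following [8], the *shortest-program predictor* of a universal machine $U$ is
$$\Lambda_U(x):=\Lambda\big((K_U(xa))_{a\in\mathcal X}\big).$$
For the error loss this is $\arg\min_aK_U(xa)$.

**Self-Optimization.** Given $U$ and $\mu$, define
$$r(x):=R\big(\mu(\cdot\mid x),\Lambda_U(x)\big),\qquad S_U(\mu):=\sum_x\mu(x)\,r(x)^2=\sum_{t=1}^\infty\mathbb E_\mu\,r(\omega_{<t})^2.$$
Here and below, terms of weight zero are omitted. The predictor is *self-optimizing* iff $r(\omega_{<t})\to0$ almost surely in every environment. Finiteness of $S_U(\mu)$ implies this convergence, and is called self-optimization *in mean sum* [8].

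**Representable Losses.** Whatever the machine, the predictor only takes actions from
$$\mathcal Y_0:=\{\Lambda(v):v\in\mathbb N^{\mathcal X}\}.$$
For each $y\in\mathcal Y_0$ we fix a vector $v_y$ with $\Lambda(v_y)=y$.

**Definition 3 (Representable Loss).** A loss is *representable* iff $\mathcal Y_0$ contains an optimal action for every distribution on $\mathcal X$.

The error loss is representable, and for it we choose $v_y(a):=\mathbf 1[a\ne y]$. Every loss with two actions is representable as well: an action that is strictly better than the other on some symbol $a$ is selected when $v(a)=0$ and the remaining entries are large.

Hutter gives a loss with three actions that is not representable [7, Sec. 7]. His argument applies to all such losses.

**Lemma 4 (Necessity).** *If the loss is not representable, then there are an i.i.d. environment and a $\delta>0$ such that $r(x)\ge\delta$ for every $U$ and every $x$.*

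*Proof.* The continuous function $p\mapsto\min_{y\in\mathcal Y_0}R(p,y)$ is positive somewhere. Hence it is positive at a rational $p$ of full support. Sample the symbols independently from $p$. ∎

From now on the loss is assumed to be representable unless stated otherwise.

## 4 A Machine That Predicts

An example shows that the choice of machine matters.

**Example 5 (A Machine That Always Errs).** Let $\mathcal X=\{0,1\}$. For every $q$ in the domain of $V$, put
$$U(0q0):=V(q)0,\qquad U(0q10):=V(q)1,\qquad U(1^Lq):=V(q).$$
This machine is universal. For large $L$ we have $K_U(x0)=K(x)+2$ and $K_U(x1)=K(x)+3$. Under the error loss it is wrong at every step of $1^\infty$.

Replacing $0q10$ by $0q1$ makes the two complexities equal. That already defeats the strict inequality in the statement from Section 1, but the resulting predictor learns nothing. The substantive question is whether the right symbol can be made strictly cheaper. ◇

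Our construction uses three facts. A machine can store any prediction that is computed from $x$ and $K(x)$ with boundedly many revisions (Section 4.1). The value $K(x)$ bounds the error of an unfinished computation of a Bayesian mixture (Section 4.2). With this bound, actions can be discarded permanently, so few revisions are needed (Section 4.3).

### 4.1 Storing Predictions in Program Lengths

A *rule* is a total computable function $f:\mathcal X^*\times\mathbb N\times\mathbb N\to\mathcal Y_0$ with the following property. There is a constant $C$ such that, for all $x$ and $j$, the sequence $f(x,j,0),f(x,j,1),\dots$ changes its value at most $C$ times. The argument $j$ is a guess of $K(x)$.

The next lemma follows the known technique of tailoring a universal machine so that bounded changes in complexity carry information [1, 16].

**Lemma 6 (Compiling a Rule).** *For every rule $f$ there are an integer $B\ge1$ and a universal prefix machine $U$ with the following property. For any $x$, let*
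$$\kappa(x):=B\lfloor K(x)/B\rfloor,\qquad y:=\lim_{s\to\infty}f(x,\kappa(x),s).$$
*Then $K_U(xa)-v_y(a)$ does not depend on $a$. In particular, $\Lambda_U(x)=y$.*

*Proof.* Let $D$ bound all entries of the vectors $v_y$, and set $B:=(C+1)(D+1)$. Let $\mathrm{rev}(x,j,s)$ be the number of changes of $f(x,j,\cdot)$ up to stage $s$. Define
$$g(xa,j,s):=j+\big(C-\mathrm{rev}(x,j,s)\big)(D+1)+v_{f(x,j,s)}(a).$$
This number lies in $[j,j+B)$, and each change of $f$ decreases it by at least one.

Call $j$ *eligible* for $x$ iff it is a multiple of $B$ and $K(x)<j+B$. Eligibility is computably enumerable, and the least eligible number is $\kappa(x)$. Therefore, for every $a$, the minimum $G(xa)$ of $g(xa,j,s)$ over eligible $j$ and all $s$ is attained at $j=\kappa(x)$ and all sufficiently large $s$. It follows that $G(xa)-v_y(a)$ does not depend on $a$.

Choose an integer $c_0$ with $2^{c_0}\ge|\mathcal X|\,2^{B+1}$. Let $E$ be the set of pairs $(g(xa,j,s)+c_0,\,xa)$ with $j$ eligible for $x$. The lengths paired with $xa$ are distinct integers of size at least $\kappa(x)+c_0$. Hence the total weight of $E$ is at most
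$$\sum_x|\mathcal X|\,2^{1-\kappa(x)-c_0}\le\sum_x2^{-K(x)}\le1.$$
Lemma 1 gives a prefix machine $T$ with
$$K_T(xa)=G(xa)+c_0\le K(x)+B+c_0\le K(xa)+O(1).$$
Put $U(0q):=T(q)$ and $U(1^Lq):=V(q)$. Then $U$ is a universal prefix machine. For $L$ large enough, $K_U(xa)=G(xa)+c_0+1$ for all $x$ and $a$. ∎

We will repeatedly use that
$$2^{-K(x)}\le2^{-\kappa(x)}\le2^B2^{-K(x)}.\tag{3}$$

### 4.2 A Mixture of Finite Entropy

We add a stop symbol $\bot$ to the alphabet and give it loss $0$ under every action. Inequality (2) still holds. By rescaling, $\mathcal Y_0$ contains an optimal action for every distribution on $\mathcal X\cup\{\bot\}$.

A *model* $\nu$ is a partial computable function whose domain is a prefix-closed subset of $\mathcal X^*$. It maps $x$ to a rational probability vector $\nu(\cdot\mid x)$ on $\mathcal X\cup\{\bot\}$. We put $\nu(x):=\prod_{t\le|x|}\nu(x_t\mid x_{<t})$ if $x$ is in the domain, and $\nu(x):=0$ otherwise. Every program defines a model, by restriction to the strings on all of whose prefixes it returns such a vector. We mix two families of models.

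**Program Models.** Each binary string $q$ gets weight $4^{-|q|-1}$. Its model is the one defined by the program coded by $V(q)$. If $V(q)$ does not halt, the domain is empty.

**Slice Models.** Enumerate the halting programs $q$ of $V$. Lay out consecutive half-open intervals of lengths $2^{-|q|}$, starting at $0$, and label each with its output $V(q)$. The total length labeled $x$ is
$$\mathbf m(x):=\sum_{q:V(q)=x}2^{-|q|}\ge2^{-K(x)}.$$
For each $d\ge1$, put $b:=2^d$ and cut $[0,1)$ into $2^b$ equal *slices*. A slice is *complete* once finitely many labeled intervals cover it. The label of a uniformly random point in a complete slice has a finitely supported rational distribution.

The model of a slice waits until the slice is complete. It then draws a string $z$ from this distribution and prints $z\bot$. On histories of probability zero it prints $\bot$. If the slice is never complete, the domain is empty. Each slice at level $d$ gets weight $2^{-b}/(2bd^2)$. Slices are weighted versions of the standard descriptions of algorithmic statistics [5, 19].

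List both families effectively as $\nu_1,\nu_2,\dots$, with weights $w_1,w_2,\dots$. Each family has total weight at most $1/2$. Moreover,
$$H:=\sum_iw_i\ln\frac1{w_i}<\infty,\tag{4}$$
because the programs of length $n$ contribute $O((n+1)2^{-n})$ and the slices at level $d$ contribute $O(d^{-2})$.

The mixture and its forecast are
$$\xi(x):=\sum_iw_i\nu_i(x),\qquad p_x:=\frac1{\xi(x)}\sum_iw_i\nu_i(x)\,\nu_i(\cdot\mid x).$$
We have $\xi(x)>0$ because the uniform measure is a program model.

Say that model $i$ has *answered on $x$ by stage $s$* iff $i\le s$ and its computations on all prefixes of $x$, including $x$, finish within $s$ steps. Define $\xi_s(x)$ and $p_{x,s}$ by the formulas above, using only these models. If $\xi_s(x)=0$, let $p_{x,s}$ be uniform. These quantities are rational and computable. As $s\to\infty$, $\xi_s(x)$ increases to $\xi(x)$ and $p_{x,s}\to p_x$.

The first bounds come from Solomonoff's argument [18].

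**Lemma 7 (Bounds on the Mixture).** *For every environment $\mu$ there is a number $w_\mu\in(0,1)$ with $\log(1/w_\mu)\le2K(\mu)+O(1)$ such that the following hold.*

1. *Some total model $\nu_i$ satisfies $w_i\nu_i(x)\ge w_\mu\mu(x)$ for all $x$.*
2. $\sum_x\mu(x)\,\mathrm{KL}(\mu(\cdot\mid x)\,\|\,p_x)\le\ln(1/w_\mu)$.
3. *For every $i$,* $\sum_x\nu_i(x)\,\mathrm{KL}(\nu_i(\cdot\mid x)\,\|\,p_x)\le\ln(1/w_i)$.

*Proof.* (1) Let $\mu'$ be the average of $\mu$ and the uniform measure. Its conditional probabilities are positive and computable. For each $x$, search for a rational probability vector on $\mathcal X$ with
$$\nu(a\mid x)>(1-2^{-|x|-2})\,\mu'(a\mid x)\quad\text{for all }a.$$
This defines a total model with $\nu\ge\mu'/2\ge\mu/4$. It is the program model of some $q$ with $|q|\le K(\mu)+O(1)$. Take $w_\mu:=4^{-|q|-2}$.

(2) Let $P(z):=\prod_{t\le|z|}p_{z_{<t}}(z_t)$. Since $\xi\le1$ and $\xi(xa)\le\xi(x)p_x(a)$, induction gives $P(x)\ge\xi(x)\ge w_\mu\mu(x)$. By the chain rule, the sum over $|x|<n$ equals
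$$\mathbb E_\mu\ln\frac{\mu(\omega_{1:n})}{P(\omega_{1:n})}\le\ln\frac1{w_\mu}.$$
Now let $n\to\infty$.

(3) We may assume that the domain of $\nu_i$ is nonempty. Sample from $\nu_i$ until the string ends in $\bot$, leaves the domain, or has length $n\ge1$. The result has the form $xa$ with $x$ in the domain, and occurs with probability $\nu_i(x)\nu_i(a\mid x)$. Furthermore,
$$P(xa)\ge\xi(x)p_x(a)\ge w_i\,\nu_i(x)\nu_i(a\mid x).$$
So the expected log-likelihood ratio of the stopped string is at most $\ln(1/w_i)$. By the chain rule it equals the sum over $|x|<n$. ∎

On a fixed computable sequence, the programs that first deviate at time $t$ have total weight at most a constant times $2^{-K(t)}$, because the deviation identifies $t$ ([9]; [12, Sec. 4.1]). The next lemma is a stochastic counterpart that holds uniformly over all histories. It says that a forecast with much weight behind it can only be revised substantially if the history has a short program. Related bounds for pairs of measures appear in [15, 20].

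**Lemma 8 (Disagreement Compresses).** *There is an integer $c$ such that for all $x$ and $s$,*
$$\xi_s(x)\,\|p_{x,s}-p_x\|^2\le c\,2^{-K(x)}.$$

*Proof.* Put
$$I(x):=\sum_iw_i\nu_i(x)\,\mathrm{KL}(\nu_i(\cdot\mid x)\,\|\,p_x).$$
Lemma 7(3) and (4) give $\sum_xI(x)\le H$. The vector $p_{x,s}$ is a weighted average of the forecasts of the models that have answered. By the inequalities of Jensen and Pinsker,
$$\xi_s(x)\,\|p_{x,s}-p_x\|^2\le2I(x).\tag{5}$$
To apply the coding theorem, we pass to the lower semicomputable function
$$\Delta(x):=\sup_{s\le s'}\ \xi_s(x)\,\|p_{x,s}-p_{x,s'}\|^2.$$
For $s\le s'$ we have $\xi_s(x)\le\xi_{s'}(x)$, so the triangle inequality and (5) give $\Delta(x)\le8I(x)$. Thus $\Delta$ is summable, and Lemma 1 yields $\Delta(x)\le c\,2^{-K(x)}$. Letting $s'\to\infty$ proves the claim. ∎

Hence every unfinished forecast comes with an error bar that can be computed from $K(x)$. The squared radius tends to $c\,2^{-K(x)}/\xi(x)$. Dominance alone bounds the expected sum of these squares by $c/w_\mu$, which is exponential in $K(\mu)$. The slice models reduce this to a polynomial.

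**Lemma 9 (Total Size of the Error Bars).** *For every environment $\mu$, with $k:=K(\mu)+2$,*
$$\sum_x\mu(x)\,\frac{2^{-K(x)}}{\xi(x)}=O(k^2\log^2k).$$

*Proof.* Let $d\ge1$ be least such that $b:=2^d\ge\log(1/w_\mu)$. Then $b=O(k)$ and $d=O(\log k)$.

Let $\mathbf m_d(x)\le\mathbf m(x)$ be the length labeled $x$ inside those slices of level $d$ that are eventually complete. The labeled intervals are laid out from left to right, so at most one slice meets them without ever becoming complete. Therefore
$$\sum_x\big(\mathbf m(x)-\mathbf m_d(x)\big)\le2^{-b}\le w_\mu.$$
Since $\xi\ge w_\mu\mu$, it follows that
$$\sum_x\mu(x)\,\frac{\mathbf m(x)-\mathbf m_d(x)}{\xi(x)}\le1.\tag{6}$$

A complete slice prints $x\bot$ with probability $2^b$ times the length labeled $x$ inside it. Summing over the slices of level $d$ gives
$$\xi(x)\,p_x(\bot)\ge\frac{\mathbf m_d(x)}{2bd^2}.$$
The environment never prints $\bot$. By the log-sum inequality,
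$$\mathrm{KL}(\mu(\cdot\mid x)\,\|\,p_x)\ge-\ln(1-p_x(\bot))\ge p_x(\bot).$$
Together with Lemma 7(2), this yields
$$\sum_x\mu(x)\,\frac{\mathbf m_d(x)}{\xi(x)}\le2bd^2\sum_x\mu(x)\,p_x(\bot)\le2bd^2\ln\frac1{w_\mu}.\tag{7}$$
Add (6) and (7) and use $2^{-K(x)}\le\mathbf m(x)$. ∎

### 4.3 Stochastic Environments

We discard an action as soon as an error bar shows that it is not optimal, as in action elimination for bandits [3]. With the constant $c$ from Lemma 8, define
$$Y(x,j,s):=\big\{y\in\mathcal Y_0:\ \xi_u(x)\,R(p_{x,u},y)^2\le c\,2^{-j}\text{ for all }u\le s\big\}.$$
This set is computable, and it shrinks at most $|\mathcal Y|$ times as $s$ grows.

An *elimination rule* is a rule that satisfies $f(x,j,s)\in Y(x,j,s)$ whenever this set is nonempty. One such rule returns the first element of $Y(x,j,s)$, or the first element of $\mathcal Y_0$ if there is none. An *elimination machine* is a universal machine obtained from an elimination rule by Lemma 6.

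Fix an elimination machine. We say that $y$ *survives* at $x$ iff $y\in Y(x,\kappa(x),s)$ for all $s$. If $y\in\mathcal Y_0$ is optimal for $p_x$, then (2), Lemma 8 and (3) give, for every $s$,
$$\xi_s(x)\,R(p_{x,s},y)^2\le\xi_s(x)\,\|p_{x,s}-p_x\|^2\le c\,2^{-\kappa(x)}.\tag{8}$$
So every such action survives. There is at least one, because the loss is representable. Consequently the action $\Lambda_U(x)$ survives too, and
$$\xi_s(x)\,R\big(p_{x,s},\Lambda_U(x)\big)^2\le c\,2^B2^{-K(x)}\quad\text{for all }s.\tag{9}$$

**Theorem 10 (Self-Optimization in Mean Sum).** *Let $U$ be an elimination machine. For every environment $\mu$, with $k:=K(\mu)+2$,*
$$S_U(\mu)=O(k^2\log^2k).$$

*Proof.* Let $s\to\infty$ in (9) and apply (2). This gives
$$r(x)^2\le2\,\|\mu(\cdot\mid x)-p_x\|^2+2c\,2^B\,\frac{2^{-K(x)}}{\xi(x)}.$$
Multiply by $\mu(x)$ and sum over $x$. By Pinsker's inequality and Lemma 7(2), the first term contributes at most $4\ln(1/w_\mu)=O(k)$. Lemma 9 bounds the second term. ∎

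Together with Lemma 4, this decides the question for all finite rational losses.

**Corollary 11 (Characterization of Losses).** *For a finite rational loss matrix, the following are equivalent.*

1. *The loss is representable.*
2. *$\Lambda_U$ is self-optimizing for some universal prefix machine $U$.*
3. *Some universal prefix machine satisfies the bound of Theorem 10 in all environments.*

The guarantee also holds on individual sequences.

**Theorem 12 (Self-Optimization on Martin-Löf Random Sequences).** *Let $U$ be an elimination machine. For every environment $\mu$ there is a constant $c_\mu$ such that*
$$r(x)^2\le c_\mu\,\frac{2^{-K(x)}}{\mu(x)}\qquad\text{whenever }\mu(x)>0.$$
*In particular, $\sum_tr(\omega_{<t})^2<\infty$ for every $\mu$-Martin-Löf random $\omega$.*

*Proof.* Let $s(x)$ be the first stage by which the total model from Lemma 7(1) has answered on $x$. This function is computable, and $\xi_{s(x)}(x)\ge w_\mu\mu(x)$. Write $\hat p_x:=p_{x,s(x)}$, and put
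$$F(x):=\mu(x)\,\|\mu(\cdot\mid x)-\hat p_x\|^2,$$
with $F(x):=0$ if $\mu(x)=0$. The function $F$ is lower semicomputable: we wait until $\mu(x)>0$ is confirmed, after which $F(x)$ can be computed. By Lemma 8,
$$F(x)\le2\mu(x)\,\|\mu(\cdot\mid x)-p_x\|^2+\frac{2c}{w_\mu}\,2^{-K(x)}.$$
The right side is summable by Pinsker's inequality and Lemma 7(2). Hence $F(x)\le c_F2^{-K(x)}$ by Lemma 1.

Now (2), together with (9) at stage $s(x)$, gives
$$\mu(x)\,r(x)^2\le2F(x)+2\mu(x)\,R\big(\hat p_x,\Lambda_U(x)\big)^2\le\Big(2c_F+\frac{2c\,2^B}{w_\mu}\Big)2^{-K(x)}.$$
The last claim follows from Lemma 2. ∎

For the error loss we obtain a bound of the same form as Hutter's error bound for Solomonoff induction [6].

**Corollary 13 (Expected Number of Errors).** *Let $U$ be an elimination machine for the error loss. Let $E_n^U$ and $E_n^\mu$ be the expected numbers of errors in the first $n$ steps made by $\Lambda_U$ and by the best predictor that knows $\mu$. With $k:=K(\mu)+2$,*
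$$E_n^U\le E_n^\mu+O\Big(k\log k\,\sqrt{E_n^\mu}+k^2\log^2k\Big).$$

*Proof.* Let $e(x):=1-\max_a\mu(a\mid x)$. If $e(x)<1/4$, then $r(x)$ is either zero or greater than $1/2$. If $e(x)\ge1/4$, then $2\sqrt{e(x)}\ge1$. In both cases,
$$r(x)\le2\sqrt{e(x)}\,r(x)+2r(x)^2.$$
Multiply by $\mu(x)$ and sum over $|x|<n$. The Cauchy–Schwarz inequality gives
$$E_n^U-E_n^\mu\le2\sqrt{E_n^\mu\,S_U(\mu)}+2S_U(\mu),$$
and Theorem 10 applies. ∎

### 4.4 Deterministic Environments

In this section we use the error loss. On a computable sequence, Corollary 13 already bounds the number of errors by a nearly quadratic function of its complexity. So far the choice among the surviving actions was arbitrary. A better choice makes the bound nearly linear.

**Lemma 14 (Branching Compresses).** *Let $h\ge1$ be an integer. If $M(xa)>2^{-h}$ for two different symbols $a$, then $K(x)\le h+2\log h+O(1)$.*

*Proof.* Take $n\ge1$ such strings $x$, and two such extensions of each. The finite tree spanned by these extensions has at least $n$ branching nodes, hence at least $n+1$ leaves. The leaves form a prefix-free set, and each has $M$-value above $2^{-h}$. By (1), $n<2^h$.

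Given $h$, the strings in question can be enumerated. So each is described by a self-delimiting code for $h$ followed by an index of $h$ bits. ∎

**Theorem 15 (Nearly Linear Error Bound).** *For every $\varepsilon>0$ there is an elimination machine $U$ for the error loss with the following property. For every computable $\omega$, with $k:=Km(\omega)+2$, all but $O(k^{1+\varepsilon})$ time steps $t$ satisfy*
$$K_U(\omega_{1:t})<K_U(\omega_{<t}a)\quad\text{for all }a\ne\omega_t.$$

*Proof.* Choose an integer $N\ge1/\varepsilon$. For each $j$ define thresholds
$$\tau_i:=2^{-j}(j+2)^{i/N},\qquad i=0,\dots,3N.$$
Let $M_s$ be a computable nondecreasing rational approximation of $M$. The *score* of a symbol $a$ at stage $s$ is the number of thresholds with $M_s(xa)>\tau_i$.

Let $f(x,j,s)$ be the first symbol of highest score in $Y(x,j,s)$, or the first symbol of $\mathcal X$ if this set is empty. The set changes at most $|\mathcal X|$ times, and each score changes at most $3N+1$ times. Thus $f$ is an elimination rule. Let $U$ be its machine. Since $v_y(a)=\mathbf 1[a\ne y]$, the predicted continuation is exactly one bit shorter than all others. It therefore suffices to count prediction errors.

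Let $\mu$ be the point mass on $\omega$, so that $\log(1/w_\mu)=O(k)$. Consider an error at time $t$. Write $x:=\omega_{<t}$, $j:=\kappa(x)$ and $a:=\Lambda_U(x)\ne\omega_t$.

Suppose first that $\omega_t$ does not survive at $x$. By (8), it is not optimal for $p_x$, so $p_x(\omega_t)<1/2$. Each such step contributes more than $\ln2$ to the sum in Lemma 7(2). Hence there are $O(k)$ of them.

Otherwise $\omega_t$ survives. Let $\sigma$ be its final score. The final score of $a$ is at least $\sigma$. We distinguish three cases.

(a) *$\sigma=3N+1$.* Both $M(xa)$ and $M(x\omega_t)$ exceed $2^{-j}(j+2)^3$. Put $h:=\lceil j-3\log(j+2)\rceil$. Then $1\le h\le j$, where the lower bound holds because $M\le1$. Lemma 14 gives
$$j\le K(x)\le h+2\log h+O(1)\le j-\log(j+2)+O(1).$$
Thus $j=O(1)$ and $K(x)<j+B=O(1)$. Only $O(1)$ strings fall under this case.

(b) *$\sigma=0$.* By (3) and (1), we have $M(x\omega_t)\le2^{-j}=O(M(xa))$.

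(c) *$1\le\sigma\le3N$.* We have $M(x\omega_t)\le\tau_\sigma$ and $M(xa)>\tau_{\sigma-1}$. Therefore
$$M(x\omega_t)\le(j+2)^{1/N}M(xa).$$
Moreover, $2^{-k}\le M(x\omega_t)\le2^{-j}(j+2)^3$, which implies $j=O(k)$.

Hence there is a constant $\gamma\in(0,1]$, independent of $\omega$, such that in cases (b) and (c)
$$M(\omega_{<t})\ge M(\omega_{1:t})+M(xa)\ge\big(1+\gamma k^{-1/N}\big)\,M(\omega_{1:t}).$$
Along $\omega$, the value of $M$ is nonincreasing and stays between $2^{-k}$ and $1$. So these two cases occur at most
$$\frac{k}{\log(1+\gamma k^{-1/N})}=O(k^{1+1/N})$$
times. ∎

The exponent cannot be lowered below $1$. For every deterministic predictor and every $n$, there is a string of length $n$ over two fixed symbols on which each prediction is wrong. Continuing it with a constant symbol gives a sequence with $Km(\omega)\le n+O(\log n)$.

The machine of Theorem 15 is an elimination machine. It therefore also satisfies Theorems 10 and 12 and Corollary 13, so one machine has all the properties listed in the introduction.

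## 5 Discussion

Whether the shortest halting program predicts well depends on the universal machine. The complexities in Example 5 and Theorem 15 differ by at most a constant. Yet one never learns a constant sequence, while the other is self-optimizing in every computable environment. No argument that treats $K$ only up to an additive constant could have decided the question.

Our machine is built for its task: a Bayesian mixture takes part in assigning its program lengths. We make no claim about familiar programming languages. However, one cannot store an arbitrary predictor in a machine. For every universal $U$, the value $K_U(xa)$ is approximable from above and lies within a constant of $K(x)$. So $\Lambda_U(x)$ can always be computed from $x$ and $K(x)$ with boundedly many revisions, whereas the natural approximations of a universal Bayesian predictor have no such bound. Lemma 8 shows that this much access to the mixture is enough.

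Prefix complexity charges for specifying where the data end, which is usually counted against it as a predictor. In our proofs this charge is useful. It makes $2^{-K(x)}$ summable over all histories, while the coding theorem makes it large enough to cover every disagreement between the models. The argument relies on both properties, and it makes no claim about monotone complexity.

The results have three limits. First, they concern decisions: the normalized values of $2^{-K_U(xa)}$ still need not converge to the true probabilities. Second, the machine must depend on the loss. For fixed $U$, the difference $K_U(x0)-K_U(x1)$ is bounded, so under a sufficiently asymmetric loss with two actions the predictor always takes the same action. Third, the dependence on $K(\mu)$ in the stochastic case is not determined exactly. For the error loss, the best achievable worst-case order of $S_U(\mu)$ lies between $K(\mu)$ and $K(\mu)^2\log^2K(\mu)$. We do not know whether some machine attains Solomonoff's linear bound.

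## List of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $\bot$ | the alphabet and the stop symbol |
| $\mathcal Y$, $\mathcal Y_0$ | all actions, and those selected by integer vectors |
| $v_y$ | an integer vector that selects the action $y$ |
| $\ell$, $R(p,y)$ | the loss, and the regret of $y$ under $p$ |
| $V$, $K$ | the reference machine and its prefix complexity |
| $\mathbf m(x)$ | the probability that $V$ halts with output $x$ |
| $U$, $K_U$ | a universal prefix machine and its complexity |
| $\kappa(x)$ | $K(x)$ rounded down to a multiple of $B$ |
| $M$, $Km$ | Solomonoff's prior and monotone complexity |
| $\Lambda_U$ | the shortest-program predictor |
| $\mu$, $w_\mu$ | the environment and its dominance constant |
| $r(x)$, $S_U(\mu)$ | the regret of $\Lambda_U$ at $x$, and the expected sum of its squares |
| $\nu_i$, $w_i$ | the models and their weights |
| $\xi(x)$, $p_x$ | the mixture and its forecast |
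| $\xi_s(x)$, $p_{x,s}$ | their approximations at stage $s$ |
| $Y(x,j,s)$ | the actions not discarded by stage $s$ under the complexity guess $j$ |
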